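\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill\rule{6pt}{6pt}\medskip}
\begin{document}

\begin{center}
{\bf\large Testing the equality of error distributions from $k$ stationary\\ GARCH models without assuming an error density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\noindent{\bf Abstract.}
We test whether the errors of $k$ independent GARCH models have the same distribution up to scale, allowing that distribution to be discrete, singular or heavy-tailed. We construct an estimator whose residuals reproduce the empirical distribution function of the $n$ unobserved errors, up to a scale factor, with uniform error $n^{-3/4+o(1)}$. The models are strictly stationary and identified, with known orders and positive coefficients in a known compact set. The errors need only have a non-degenerate square and a moment of some small positive order, and also one of small negative order if the ARCH order exceeds the GARCH order. The bound is uniform over classes in which these conditions hold uniformly. The exponent $3/4$ cannot be improved even if the errors are known to be Gaussian. Two $k$-sample tests follow. The first has a finite-sample bound on its level, and the second is asymptotically distribution-free, uniformly over these classes. For comparable sample sizes, both detect all alternatives in these classes whose Kolmogorov distance from the null hypothesis is of larger order than $n^{-1/2}$.
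\end{quote}

\section{Introduction}

The GARCH models of Engle (1982) and Bollerslev (1986) write a return as a predictable volatility times an independent error. The error distribution determines every conditional quantile, so it is natural to ask whether several assets share it. Since the errors are unobserved, the question has to be answered from residuals.

The empirical process of GARCH residuals was analysed by Berkes and Horv\'ath (2003) and Koul and Ling (2006). Francq and Zako\"ian (2022) showed that in a large class of models its limit does not involve the model parameters, and Francq and Zako\"ian (2023) built tests on this process. Andreou and Werker (2015) treat residual rank statistics by Le Cam's methods. All of this theory assumes a regular error density, which appears in the limit laws. The assumption is substantial: already in linear regression, a jump of the density makes it necessary to abandon uniform weak convergence of the residual process (B\"ucher, Segers and Volgushev (2014)).

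The classical $k$-sample tests, on the other hand, are valued because they need no such assumption. Rank, permutation and Kolmogorov--Smirnov tests keep their level for every population. Chandra (2008) set out to carry the $k$-sample rank tests of Chernoff and Savage (1958) and Puri (1964) over to GARCH errors, using quasi-maximum likelihood (QML) residuals. His conditions include a differentiable density, and his dispersion matrix depends on that density. This leaves open whether the generality of the classical tests can be retained when the errors are hidden.

We show that, for stationary and identified models, it can be retained up to mild moment conditions, provided that the model is fitted differently. The empirical distribution function of our residuals agrees with that of the errors, up to scale, to within $n^{-3/4+o(1)}$. No density, continuity or finite variance is assumed. The discrepancy is far below the sampling error $n^{-1/2}$, and its exponent, familiar from Bahadur (1966), is optimal even for known Gaussian errors. To our knowledge, no earlier result gives even the rate $n^{-1/2}$ for GARCH errors in this generality.

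The estimator makes the residuals look independent of the past, in the tradition of Manski (1983) and Brown and Wegkamp (2002). It compares interval counts on the square-root scale, a device used for location estimation by Compton and Valiant (2025). The main point of the proof is a dichotomy. If the error distribution is rough at the scale of the estimation error, the comparison detects that error. Otherwise the distribution function is almost linear at that scale, and the estimation error amounts to a change of scale. This dichotomy is false when the estimation errors lie on a lattice. We prove that GARCH dynamics exclude this, even for discrete errors.

Section 2 defines the estimator. Section 3 states the upper and lower bounds, and Section 4 describes the two tests. The proofs are in Section 5.

\section{$k$ GARCH residual-based empirical distribution functions}

Consider $k$ independent series, observed for $1\le t\le n_j$, which satisfy
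\begin{equation}\label{model}
X_{j,t}=\sigma_{j,t}\eps_{j,t},\qquad
\sigma_{j,t}^2=\omega_{0j}+\sum_{i=1}^{p_j}\alpha_{0j}^iX_{j,t-i}^2+\sum_{i=1}^{q_j}\beta_{0j}^i\sigma_{j,t-i}^2,\qquad 1\le j\le k.
\end{equation}
Here $p_j\ge1$ and $q_j\ge0$ are known, and $\eps_{j,t}$ has distribution function $F_j$ and is independent of the past. Multiplying the errors by $c$ and dividing $\omega_{0j}$ and the $\alpha_{0j}^i$ by $c^2$ does not change the data. We therefore use the pseudometric
\[
d(F,G)=\inf_{c>0}\sup_x|F(x)-G(cx)|
\]
and test
\[
H_0:\ F_1,\ldots,F_k\text{ are equal up to scale}\qquad\text{against}\qquad
H_A:\ \Delta=\max_{i,j}d(F_i,F_j)>0.
\]
Under the normalization $E\eps_{j,t}^2=1$, $H_0$ is the hypothesis $F_1=\cdots=F_k$ of Chandra (2008). In asymptotic statements $k$ is fixed, $N=\sum_jn_j\to\infty$, and each $n_j/N$ is bounded away from zero.

Each series is fitted separately, so we drop the index $j$. Put $r=\max(p,q)$. The parameter $\theta=(\omega,\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)$ ranges over a known compact set $\Theta\subset(0,\infty)^{1+p+q}$ on which $\sum_i\beta_i<1$. The initial values must be estimated too, since an arbitrarily small error moves a residual off an atom of $F$. For $\vt=(\theta,v)\in\Theta\times[0,n]^r$, define
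\[
\sigma_t^2(\vt)=\omega+\sum_{i\le p,\,i<t}\alpha_iX_{t-i}^2+\sum_{i\le q,\,i<t}\beta_i\sigma_{t-i}^2(\vt)+v_t,\qquad e_t(\vt)=X_t/\sigma_t(\vt),
\]
with $v_t=0$ for $t>r$. If $v_0$ is the vector of true presample contributions and $\vt_0=(\theta_0,v_0)$, then $e_t(\vt_0)=\eps_t$. Let $\mathbb F_\vt$ and $\mathbb F_n$ be the empirical distributions of the $e_t(\vt)$ and of the $\eps_t$, $1\le t\le n$. We use the same symbol for a distribution and its distribution function.

The criterion uses two finite families. First, fix an $n^{-4}$-net of $\Theta$ of minimal size, and let $\mathcal G$ consist of the predictable sequences
\[
g_t=\big\lfloor n^4\log\{\sigma_t^2(\theta',0)/\sigma_t^2(\theta'',0)\}\big\rfloor,\qquad \theta',\theta''\text{ in the net}.
\]
Second, call a real sequence $(b_t)_{t\ge1}$ a {\it transient} if, for some $\theta\in\Theta$, it satisfies $b_t=\sum_i\beta_ib_{t-i}$ for all $t>r$. Call $t$ a {\it leading time} of $b$ if $|b_t|\ge|b_{t+i}|$ for $1\le i<q$. Let $\mathcal S$ consist of the sets of leading times of a transient within a subinterval of $\{1,\ldots,n\}$. It contains all subintervals, and nothing else if $q\le1$.

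For $S\in\mathcal S$, $g\in\mathcal G$, $\lambda\in\mathbb R$ and arbitrary intervals $I,I',J$, put
\begin{equation}\label{sets}
C_t=I\cap\exp(\lambda g_t)I'\quad\text{if $t\in S$ and $g_t\in J$},\qquad C_t=\emptyset\quad\text{otherwise}.
\end{equation}
Define
\begin{equation}\label{crit}
D(\vt)=\sup\bigg|\Big(\sum_{t=1}^n\ind\{e_t(\vt)\in C_t\}\Big)^{1/2}-\Big(\sum_{t=1}^n\mathbb F_\vt(C_t)\Big)^{1/2}\bigg|,
\end{equation}
the supremum being over all sequences (\ref{sets}). Let $\hat\vt$ minimize $D$, and write $\hat{\mathbb F}_n=\mathbb F_{\hat\vt}$. The function $D$ takes finitely many values and is semialgebraic in $\vt$ and the data, so a measurable minimizer exists. We shall also use
\[
\mathcal C=\{\vt:D(\vt)\le H\},\qquad H=K_0(\log n)^{1/2},
\]
where $K_0=K_0(p,q,\Theta)$ is the constant of Lemma 1 in Section 5.

\section{Asymptotic properties of $\hat{\mathbb F}_n$}

Write $A(z)=\sum_i\alpha_iz^i$ and $B(z)=1-\sum_i\beta_iz^i$, and let $A_0,B_0$ correspond to $\theta_0$. Fix $s\in(0,1]$, $K_*>1$, and a compact subset $\Theta_0$ of the interior of $\Theta$ on which $A$ and $B$ have no common root. Let $\mathcal P$ be the class of all pairs $(\theta_0,F)$ which satisfy the following conditions.

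\medskip\noindent{\bf Assumption 1}
\begin{itemize}
\item[(A.1)] $\theta_0\in\Theta_0$.
\item[(A.2)] The series is the strictly stationary non-anticipative solution of (\ref{model}), and $E\sigma_t^{2s}\le K_*$.
\item[(A.3)] $P(|\eps_t^2-y|>1/K_*)\ge1/K_*$ for every $y$.
\item[(A.4)] If $p>q$, then $E|\eps_t|^{-2s}\le K_*$.
\end{itemize}

Condition (A.1) is the usual identification condition. Condition (A.2) holds for some $s$ and $K_*$ whenever the top Lyapunov exponent is negative and $|\eps_t|$ has a moment of some positive order (Berkes, Horv\'ath and Kokoszka (2003), Lemma 2.3). Condition (A.3) holds for some $K_*$ whenever $\eps_t^2$ is not constant, and (A.4) is void for GARCH(1,1). None of these conditions imposes any smoothness on $F$.

\medskip\noindent{\bf Theorem 1.} {\it For every $\tau>0$,
\[
\sup_{(\theta_0,F)\in\mathcal P}P\big(d(\hat{\mathbb F}_n,\mathbb F_n)>n^{-3/4+\tau}\big)\longrightarrow0.
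\]
More precisely, with probability tending to one uniformly over $\mathcal P$, the set $\mathcal C$ contains $\vt_0$ and $\hat\vt$, and $d(\mathbb F_\vt,\mathbb F_n)\le n^{-3/4+\tau}$ for all $\vt\in\mathcal C$.}

\medskip\noindent{\bf Theorem 2.} {\it Let $F$ be standard normal and $(\theta_0,F)\in\mathcal P$. Let $\theta_n$ be obtained from $\theta_0$ by adding $n^{-1/2}$ to $\omega_0$. For any distribution functions $\tilde{\mathbb F}_n$ computed from $X_1,\ldots,X_n$,
\[
\liminf_{n\to\infty}\max_{\theta\in\{\theta_0,\theta_n\}}P_\theta\big(d(\tilde{\mathbb F}_n,\mathbb F_n)>n^{-3/4}/\log n\big)>0.
\]}

Thus knowing that the errors are Gaussian does not improve the exponent.

Next, for scores $E_{1N},\ldots,E_{NN}$ and $c\in(0,\infty)^k$, multiply the $i$th sample of errors by $c_i$ and rank the pooled values, breaking ties arbitrarily. Let $T_{jN}(c)$ be the average score of sample $j$, and define $\hat T_{jN}(c)$ in the same way from our residuals. Put $V_N=\sum_i|E_{i+1,N}-E_{iN}|$.

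\medskip\noindent{\bf Corollary 1.} {\it {\rm(i)} For every $x>0$,
\[
\limsup_{n\to\infty}\sup_{\mathcal P}P\big(n^{1/2}d(\hat{\mathbb F}_n,F)>x\big)\le2\exp(-2x^2).
\]
{\rm(ii)} Suppose that each series satisfies Assumption 1 and that the $F_j$ are continuous. For every $\tau>0$ there are random factors $\hat c_1,\ldots,\hat c_k>0$ such that
\[
\sup_c|\hat T_{jN}(c_1\hat c_1,\ldots,c_k\hat c_k)-T_{jN}(c)|=O_p(V_NN^{-3/4+\tau}),\qquad1\le j\le k.
\]}

\noindent{\bf Remark 1.} The bound in (i) is the Dvoretzky--Kiefer--Wolfowitz (DKW) bound with the constant of Massart (1990), which for observed errors reads $P(n^{1/2}\sup|\mathbb F_n-F|>x)\le2\exp(-2x^2)$. In (ii), $V_N=O(\log N)$ for the Wilcoxon, Van der Waerden, Mood and Klotz scores. For these statistics, fitting the models therefore amounts to not knowing $k$ scale factors, under $H_0$ and $H_A$ alike.

\medskip\noindent{\bf Remark 2.} Theorem 1 fails for QML residuals. Take an ARCH(1) model in which $|\eps_t|$ has two positive values. The QML estimator is consistent, but with probability tending to one it is not exactly proportional to $\theta_0$. The ratio of the fitted to the true volatility is then strictly monotone in $X_{t-1}^2$. Hence each atom of $F$ is split into pieces that carry at most a fixed fraction, less than one, of its mass. The distance $d$ from $\mathbb F_n$ does not even tend to zero.

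\section{Test procedures}

We describe two tests at a nominal level $a\in(0,1)$.

\medskip\noindent{\bf Test A.}
\begin{itemize}
\item[1.] Form the set $\mathcal C_j$ for each series, and compute
\[
\mathcal L_N=\inf_{\vt_1\in\mathcal C_1,\ldots,\vt_k\in\mathcal C_k}\ \max_{i,j}d(\mathbb F_{i,\vt_i},\mathbb F_{j,\vt_j}),\qquad\inf\emptyset=\infty.
\]
\item[2.] Reject $H_0$ if $\mathcal L_N$ exceeds the $(1-a)$-quantile of $\max_{i,j}\sup_x|\mathbb U_i(x)-\mathbb U_j(x)|$, where the $\mathbb U_j$ are the empirical distribution functions of independent uniform samples of sizes $n_j$.
\end{itemize}

Test A can be conservative, because the scales are fitted. The second test avoids this by means of the grouping device of Moses (1963).

\medskip\noindent{\bf Test B.} Fix an integer $L$ with $k^{1-L}\le a$.
\begin{itemize}
\item[1.] Take $L$ disjoint stretches of length $n_0=\lfloor\min_jn_j/L\rfloor$ from each series, and compute $\hat{\mathbb F}_{n_0}$ on each stretch.
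\item[2.] There are $M=(kL)!/(L!)^k$ allocations $\pi$ of the stretches to $k$ classes of size $L$. Let $W(\pi)$ be the largest distance $d$ between two stretches in the same class, plus $n_0^{-5/8}U_\pi$, where the $U_\pi$ are independent and uniform on $[0,1]$.
\item[3.] Reject $H_0$ if the allocation by series gives one of the $\lfloor aM\rfloor$ smallest values of $W$.
\end{itemize}

\noindent{\bf Theorem 3.} {\it {\rm(i)} Under $H_0$, for all $n_j\ge2$, all error distributions and all $\theta_{0j}\in\Theta_j$, stationary or not, Test A rejects with probability at most
\[
a+\sum_{j=1}^k\big\{n_j^{-1}+P(v_{0j}\notin[0,n_j]^{r_j})\big\}.
\]
Now let each series range over a class $\mathcal P_j$ given by Assumption 1. The following statements hold uniformly over these classes.

{\rm(ii)} For every $\tau>0$, $\mathcal L_N=\max_{i,j}d(\mathbb F_{i,n_i},\mathbb F_{j,n_j})+O_p(N^{-3/4+\tau})$.

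{\rm(iii)} Under $H_0$, the rejection probability of Test B tends to $\lfloor aM\rfloor/M$.

{\rm(iv)} If $N^{1/2}\Delta\to\infty$, the power of both tests tends to one.}

\medskip
The order $N^{-1/2}$ in (iv) is the classical detection boundary for observed samples. These results concern what is statistically attainable. We do not give an efficient algorithm for minimizing (\ref{crit}), and we report no simulations.

\section{Proofs and auxiliary lemmas}

Below, $K>0$ and $\rho\in(0,1)$ are generic constants that do not depend on $n$ or on $(\theta_0,F)\in\mathcal P$. ``With high probability'' means with probability tending to one uniformly over $\mathcal P$. We put $m=\lceil\log^2n\rceil$, so that $\rho^m$ tends to zero faster than every power of $1/n$. We use the following fact (Warren (1968), Pollack and Roy (1993)).
\begin{itemize}
\item[(S)] A family of $l$ real polynomials of degree at most $l'$ in a fixed number $\varkappa$ of variables realizes at most $(Kll')^\varkappa$ sign vectors in $\{-1,0,1\}^l$.
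\end{itemize}

\noindent{\bf Lemma 1.} {\it There is $K_0=K_0(p,q,\Theta)\ge1$ such that $P(D(\vt_0)>H)\le1/n$ for all $n\ge2$, all $F$, all $\theta_0$ and all presample values.}

\medskip\noindent{\bf Proof.} In this proof $K$ depends only on $p,q,\Theta$. The family $\mathcal G$ has at most $n^K$ members. So does $\mathcal S$, by (S) applied to the polynomials $b_t^2-b_{t+i}^2$ in $(\beta,b_1,\ldots,b_r)$. Since $\sigma_t^2(\theta,0)$ is a polynomial in $\theta$ of degree at most $t$ with non-negative coefficients, the integers $g_t$ satisfy $|g_t|\le Kn^5$.

Divide the line into cells, namely the points $x_i=F^{-1}(i/n)$, $1\le i<n$, and the complementary open intervals. For an interval $I$, let $I^-$ and $I^+$ be the unions of the cells contained in $I$ and meeting $I$, respectively. Then $F(I^+\setminus I^-)\le2/n$. Define $C_t^\pm$ by using $I^\pm\cap(\exp(\lambda g_t)I')^\pm$ in (\ref{sets}). Then $C_t^-\subset C_t\subset C_t^+$ and $\sum_tF(C_t^+\setminus C_t^-)\le4$.

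Let $y\ne0$ be a finite endpoint of $I'$. The positions of the points $\exp(\lambda l)y$, for integers $|l|\le Kn^5$, relative to the $x_i$ are determined by the sign of $y$ and the signs of $\log|y|+\lambda l-\log|x_i|$. By (S), there are therefore at most $n^K$ different rules that produce the predictable sequences $(C_t^\pm)$.

For one predictable sequence $(C_t)$, put $Q=\sum_t\ind\{\eps_t\in C_t\}$ and $\Lambda=\sum_tF(C_t)$. The inequality of Freedman (1975) gives
\[
P(|Q-\Lambda|\ge y,\ \Lambda\le i)\le2\exp\{-y^2/(2i+2y)\}.
\]
Take $y=2(ix)^{1/2}+4x$ with $x=K\log n$, and sum over $1\le i\le n$ and over the rules. With probability at least $1-1/n$ we obtain $|Q^{1/2}-\Lambda^{1/2}|\le K(\log n)^{1/2}$ for all sequences $(C_t^\pm)$, and hence for all sequences (\ref{sets}). In particular,
\[
|\mathbb F_n(I)^{1/2}-F(I)^{1/2}|\le K(n^{-1}\log n)^{1/2}
\]
for all intervals $I$. By the triangle inequality in $\mathbb R^n$, this gives $|(\sum_t\mathbb F_n(C_t))^{1/2}-\Lambda^{1/2}|\le K(\log n)^{1/2}$. \qed

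The next lemma is deterministic and contains the dichotomy mentioned in Section 1. It can be viewed as a quantitative relative of the theorem of Choquet and Deny (1960). For $0<h\le1$, let $I^h$ be the closed $h$-neighbourhood of an interval $I$. Write $\mu_1\approx\mu_2$ if, for all intervals $I$,
\[
\mu_1(I)^{1/2}\le\mu_2(I^h)^{1/2}+h\qquad\text{and}\qquad\mu_2(I)^{1/2}\le\mu_1(I^h)^{1/2}+h.
\]
Write $x\lesssim y$ if $x\le R^Cy$ for an absolute constant $C$.

\medskip\noindent{\bf Lemma 2.} {\it Let $R\ge2+\log(1/h)$. Let $\nu$ be a probability measure on $[-R,R]$ with mean zero whose characteristic function satisfies
\begin{equation}\label{cramer}
1-|\hat\nu(\xi)|^2\ge1/R,\qquad1\le|\xi|\le2h^{-1/2}.
\end{equation}
Let $\mu,\mu'$ be measures of mass at most one, and put $\mu_J(I)=\int_J\mu(I+z)\,d\nu(z)$. Suppose that
\begin{equation}\label{hyp}
\mu_J\approx\nu(J)\mu'\ \text{ for every interval }J,\qquad\mu'*\nu\approx\mu.
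\end{equation}
Then there is a function $\phi$ with $|\phi|\lesssim h$ such that $\Psi(x)=\mu(-\infty,x]$ satisfies
\begin{equation}\label{linear}
|\Psi(x+u)-\Psi(x)-u\phi(x)|\lesssim h^{3/2},\qquad x\in\mathbb R,\ |u|\le2R.
\end{equation}}

Some condition like (\ref{cramer}) is needed. If $\nu$ is uniform on $\{-1/2,1/2\}$, then (\ref{hyp}) allows $\mu$ to have slowly varying atoms of order $h$ on the integers.

\medskip\noindent{\bf Proof.} Put $z_0=1/(4R^2)$. We may assume $2h\le z_0$, since otherwise $\phi=0$ will do.

{\it Step 1.} The variance $\varsigma^2$ of $\nu$ is at least $1-|\hat\nu(1)|^2\ge1/R$. Hence $\int z^+d\nu=\int z^-d\nu\ge1/(2R^2)$, and both $[z_0,\infty)$ and $(-\infty,-z_0]$ have $\nu$-mass at least $1/(4R^3)$. Applying (\ref{hyp}) with these two sets $J$ and with half-lines $I$ gives
\[
\Psi(x+z_0)\le\mu'(-\infty,x+h]+12R^3h\le\Psi(x+2h-z_0)+24R^3h.
\]
So $\mu(I)\lesssim h$ whenever $|I|\le1$. By (\ref{hyp}), the same is true of all the measures that occur there.

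{\it Step 2.} Fix a Schwartz probability density $\kappa$ with Fourier transform supported in $[-1,1]$. Put $w=h^{1/2}$, $\kappa_w(x)=\kappa(x/w)/w$, and $\|f\|=\sup_{|I|\le1}|\int_If|$. Convolution with a probability measure does not increase this norm.

Let $\mu_1\approx\mu_2$ be one of the pairs in (\ref{hyp}), in either order. For $|I|\le1$, Step 1 gives
\[
\mu_1(I)-\mu_2(I)-\mu_2(I^h\setminus I)\le2h\mu_2(I^h)^{1/2}+h^2\lesssim h^{3/2}.
\]
Average this over translates of $I$ with weight $\kappa_w$. The density $\mu_2*\kappa_w$ is $\lesssim h/w$, so its integral over $I^h\setminus I$ is $\lesssim h^{3/2}$. Therefore $\|(\mu_1-\mu_2)*\kappa_w\|\lesssim h^{3/2}$.

Let $f=\mu*\kappa_w$, let $\nu_s$ be the law of the difference of two independent variables with law $\nu$, and put $\mathcal Df(x)=\int f(x+z)z\,d\nu(z)$. We obtain
\begin{equation}\label{two}
\|f-f*\nu_s\|\lesssim h^{3/2},\qquad\|\mathcal Df\|\lesssim h^{3/2}.
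\end{equation}
The first bound combines the case $J=\mathbb R$ with $\mu'*\nu\approx\mu$. For the second, write $z=-R+\int_{-R}^R\ind\{z>y\}dy$, take $J=\mathbb R$ and $J=(y,\infty)$, and use $\int z\,d\nu=0$.

{\it Step 3.} Since $1-\cos lx\le l^2(1-\cos x)$ for integers $l$, (\ref{cramer}) implies $1-|\hat\nu(\xi)|^2\ge1/(16R^3)$ for $1/(2R)\le|\xi|\le1/w$. With $j=\lceil32R^4\rceil$, we have $|\hat\nu|^{2j}\le h^2$ on this range.

Let $\chi$ be a dilate of a fixed real even Schwartz function, with $\hat\chi=1$ on $|\xi|\le1/(2R)$ and $\hat\chi=0$ on $|\xi|\ge1/R$. Define $\phi=f*\nu_s^{*j}*\chi$. Fourier inversion gives $\sup|f*\nu_s^{*j}-\phi|\lesssim h^2/w$. Using (\ref{two}) $j$ times, we get $\|f-\phi\|\lesssim h^{3/2}$.

Integration by parts on unit intervals shows that $\sup|f_1*\chi|\le\|f_1\|\int(|\chi|+2|\chi'|)$ for any integrable $f_1$. Hence $\sup|\phi|\lesssim h$ and $\sup|\mathcal D\phi|\lesssim h^{3/2}$. Bernstein's inequality for band-limited functions gives $\sup|\phi''|\le R^{-1}\sup|\phi'|$, so by Taylor's formula
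\[
|\mathcal D\phi-\varsigma^2\phi'|\le\tfrac12R\varsigma^2\sup|\phi''|\le\tfrac12\varsigma^2\sup|\phi'|.
\]
Thus $\sup|\phi'|\lesssim h^{3/2}$, and (\ref{linear}) holds with $\Psi*\kappa_w$ in place of $\Psi$.

{\it Step 4.} In particular, the increments of $\Psi*\kappa_w$ over intervals of length $w$ are $\lesssim h^{3/2}$. Since $\kappa\ge0$ has mass at least $1/2$ on a fixed bounded interval, it follows that $\mu[x,x+w]\lesssim h^{3/2}$ for all $x$. Hence $|\Psi-\Psi*\kappa_w|\lesssim h^{3/2}\int(1+|y|)\kappa(y)dy$, which proves (\ref{linear}). \qed

We now turn to the GARCH dynamics under Assumption 1. Set $\alpha_{0i}=0$ for $i>p$ and $\beta_{0i}=0$ for $i>q$. Since $\sigma_1^2\ge\alpha_{01}X_0^2\ge\alpha_{01}\omega_0\eps_0^2$, both $E|X_t|^{2s}$ and $E|\eps_t|^{2s}$ are at most $K$.

Let $\mathbf M_t$ be the $r\times r$ matrix with first column $(\alpha_{0i}\eps_t^2+\beta_{0i})_{i\le r}$ and with $\mathbf M_t\mathbf e_i=\mathbf e_{i-1}$ for $i\ge2$. The model can be written $\mathbf Y_{t+1}=\mathbf M_t\mathbf Y_t+\omega_0\mathbf e_1$, where the first entry of $\mathbf Y_t$ is $\sigma_t^2$ and the $i$th lies in $[0,\sigma_{t+i-1}^2]$. Put $\Pi_j=\mathbf M_{-1}\cdots\mathbf M_{-j}$. Then $\mathbf Y_0\ge\omega_0\sum_{j\ge0}\Pi_j\mathbf e_1$ and $\Pi_j\mathbf e_i=\Pi_{j-1}\mathbf e_{i-1}$ for $i\ge2$. Hence $E(\sum_j\|\Pi_j\|)^s\le K$ for the operator norm.

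By concavity, the average of $E\|\Pi_j\|^s$ over $1\le j\le l$ is at most $Kl^{-s}$. So $E\|\Pi_j\|^s\le1/2$ for some $j\le K$, and submultiplicativity gives
\begin{equation}\label{contr}
E\|\Pi_j\|^s\le K\rho^j,\qquad j\ge1.
\end{equation}

Call $\theta$ {\it normalized} if it arises from a point of $\Theta$ by multiplying $(\omega,\alpha)$ by the constant that makes $\alpha_1=\alpha_{01}$. All such points, together with $\Theta$, lie in a fixed compact convex set $\Theta'\subset(0,\infty)^{1+p+q}$ on which $\sum_i\beta_i<1$. With $\mathsf L$ the lag operator, let $\bar\sigma_t^2(\theta)=B(\mathsf L)^{-1}\{\omega+A(\mathsf L)X_t^2\}$ be the volatility computed from the infinite past. For normalized $\theta\ne\theta_0$, put
\[
\ell=|\theta-\theta_0|,\qquad Z_t=Z_t(\theta)=\ell^{-1}\log\{\bar\sigma_t^2(\theta)/\sigma_t^2\}.
\]
From now on $R=n^\tau$, where $0<\tau<1/10$ is fixed, and $n$ is large. The next lemma is a weak form of Cram\'er's condition which needs no smoothness of $F$.

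\medskip\noindent{\bf Lemma 3.} {\it For large $n$, uniformly over $\mathcal P$ and normalized $\theta\ne\theta_0$,
\[
1-|E\exp(\mathrm i\xi Z_0)|^2\ge R^{-25},\qquad1\le|\xi|\le n.
\]}

\noindent{\bf Proof.} We find a lag at which resampling one error changes $Z_0$ by roughly $1/|\xi|$. Write $y_j=\eps_{-j}^2$ and $x_j=X_{-j}^2$. Put $U=\{\bar\sigma_0^2(\theta)-\sigma_0^2\}/\ell$ and $V=U/\sigma_0^2$. Write $\omega=\omega_0+\ell\dot\omega$, $A=A_0+\ell\dot A$ and $B=B_0-\ell\dot B$. The coefficients of $(\dot\omega,\dot A,\dot B)$ form a unit vector, and $\dot A$ has no linear term. For real $\kappa$,
\[
U-\kappa\sigma_0^2=\gamma_0+\sum_{i\ge1}\gamma_ix_i,
\]
where
\begin{equation}\label{gam}
\gamma_0=\frac{\dot\omega B_0(1)+\omega_0\dot B(1)-\kappa\omega_0B(1)}{B(1)B_0(1)},\qquad
\sum_{i\ge1}\gamma_iz^i=\frac{\dot AB_0+\dot BA_0-\kappa A_0B}{BB_0}.
\end{equation}
The last numerator has degree at most $p+q$, so it is determined linearly by $\gamma_1,\ldots,\gamma_{p+q}$. With $\gamma^*=\max_{1\le i\le p+q}|\gamma_i|$, we thus have $|\gamma_i|\le K\rho^i\gamma^*$ for $i\ge1$. Also $\gamma^*\le K(1+|\kappa|)$.

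For fixed $B$ and $\theta_0$, the linear map $(\dot\omega,\dot A,\dot B,\kappa)\mapsto(\gamma_0,\ldots,\gamma_{p+q})$ is injective. Indeed, if the image is zero, then $\gamma_1=-\kappa\alpha_{01}$ gives $\kappa=0$, and so $\dot AB_0+\dot BA_0=0$. By coprimality $B_0$ divides $\dot B/z$, which has lower degree. Hence $\dot B=0$, $\dot A=0$ and $\dot\omega=0$. By compactness, $\max(|\gamma_0|,\gamma^*)\ge1/K$.

Now take $\kappa=V$. Then $\gamma_0=-\sum_{i\ge1}\gamma_ix_i$, and therefore
\begin{equation}\label{start}
\gamma^*\ge1/(K\Xi),\qquad\Xi=1+\sum_{i\ge1}\rho^ix_i.
\end{equation}
Note that $E\Xi^s\le K$ and $E|V|^s\le K$.

Let $y'$ be an independent copy of $y_1$, and mark by $(j)$ the quantities obtained when $y_j$ is replaced by $y'$. This changes $x_j$ by $(y'-y_j)\sigma_{-j}^2$, and the $x_i$ with $i<j$ are affine in $x_j$. Keeping $\kappa$ at the original value $V$, we find
\begin{equation}\label{change}
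V^{(j)}-V=\frac{(y'-y_j)\sigma_{-j}^2G_j}{(\sigma_0^2)^{(j)}},\qquad G_j=\sum_{i=1}^j\gamma_i\frac{\partial x_i}{\partial x_j}.
\end{equation}
By (\ref{contr}), $E(\partial x_i/\partial x_j)^s\le K\rho^{j-i}$, so $E\{|G_j|/(1+|V|)\}^s\le K\rho^j$.

With $A_0/B_0=\sum_i\psi_iz^i$, the chain rule gives $G_j=\gamma_j+\sum_{1\le i<j}\psi_{j-i}y_iG_i$. By (\ref{gam}), the formal series
\[
B(z)\Big\{B_0(z)\sum_{j\ge1}G_jz^j-A_0(z)\sum_{j\ge1}y_jG_jz^j\Big\}
\]
is a polynomial of degree at most $p+q$. For $j\ge1$, its coefficient of $z^{j+q+r}$ therefore vanishes. This is a linear relation among $G_j,\ldots,G_{j+q+r}$. The coefficient of $G_j$ in it has modulus $\beta_q(\beta_{0r}+\alpha_{0r}y_j)$, with $\beta_q$ read as $1$ if $q=0$. The coefficient of each other $G_l$ has modulus at most $K(1+y_l)$.

Put $\Gamma_j=\max_{j\le l<j+q+r}|G_l|$. By Markov's inequality and (A.4), with high probability $\Gamma_m\le n^{-2}$ and all of
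\[
\Xi,\ \sigma_0^2,\ |V|,\ y',\quad\text{and}\quad y_j,\ \sigma_{-j}^2,\ (\beta_{0r}+\alpha_{0r}y_j)^{-1},\ (\sigma_0^2)^{(j)},\ |V^{(j)}|\quad(1\le j\le2m)
\]
are at most $R$. On this event, (\ref{start}) and the chain rule give $\Gamma_1\ge R^{-3}$, and the linear relation gives $\Gamma_{j+1}\ge R^{-3}\Gamma_j$ for $j<m$. Considering the first index at which $\Gamma_j\le R^{-6}/|\xi|$, we find an index $j\le2m$, chosen without reference to $y'$, such that
\[
R^{-9}\le|\xi G_j|\le R^{-6}.
\]

By (A.3), $|y'-y_j|>1/K_*$ with probability at least $1/K_*$. Moreover $Z_0=\ell^{-1}\log(1+\ell V)$, and on the above event $1+\ell V$ and $1+\ell V^{(j)}$ lie in $[1/(KR),KR]$. Hence (\ref{change}) yields
\[
R^{-12}\le|\xi(Z_0^{(j)}-Z_0)|\le1
\]
with probability at least $1/(2K_*)$. For some non-random $j\le2m$, this event has probability at least $1/(4K_*m)$. Since $Z_0^{(j)}$ and $Z_0$ have the same law,
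\[
4\{1-|E\exp(\mathrm i\xi Z_0)|^2\}\ge E|\exp(\mathrm i\xi Z_0^{(j)})-\exp(\mathrm i\xi Z_0)|^2\ge R^{-24}/(Km).
\]
This proves the lemma. \qed

\noindent{\bf Lemma 4.} {\it Fix $K_1>0$. With high probability, the following statements hold simultaneously, {\rm(a)--(c)} for all normalized $\theta\ne\theta_0$.
\begin{itemize}
\item[\rm(a)] We have $v_0\in[0,n]^r$, and $\sup_{\Theta'}\bar\sigma_t^2\le n^K$ and $|Z_t|\le R$ for $1\le t\le n$. Here $K$ does not depend on $K_1$.
\item[\rm(b)] There are $g\in\mathcal G$ and real $\lambda,\lambda'$ with $|Z_t-\lambda g_t-\lambda'|\le1/n$ for $m<t\le n$.
\item[\rm(c)] For $0\le t_0\le n/2$ and $1\le|\xi|\le n^{1/2}$, $|(n-t_0)^{-1}\sum_{t_0<t\le n}\exp(\mathrm i\xi Z_t)|\le1-1/R$.
\item[\rm(d)] For every transient $b$ and every $x>0$, at most $m$ leading times $t\in(r,n]$ satisfy
\begin{equation}\label{hit}
0<n^{-K_1}|b_t|\le|\eps_t^2/x-1|\le n^{K_1}|b_t|.
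\end{equation}
\end{itemize}}

\noindent{\bf Proof.} (a) By Markov's inequality, with high probability $v_0\in[0,n]^r$ and $X_t^2\le(n+|t|)^{3/s}$ for all $t\le n$. Expand
\[
\bar\sigma_t^2(\theta)=\sum_{j\ge0}\{1-B(\mathsf L)\}^j\{\omega+A(\mathsf L)X_t^2\}.
\]
The $j$th term is at most $K\rho^j(n+j)^{3/s}$. It is a polynomial of degree $j+1$ in $\theta$ with non-negative coefficients, so its derivatives of order $i\le2$ are at most $K(j+1)^i$ times the term itself. The terms with $j>m$ are negligible, and $\bar\sigma_t^2\ge1/K$. Hence the first and second derivatives of $\log\bar\sigma_t^2$ on $\Theta'$ are $O(m^2)$. This gives (a).

(b) For $t>m$, the difference $\bar\sigma_t^2(\theta)-\sigma_t^2(\theta,0)$ is $O(n^K\rho^m)$. Suppose first that $\ell\ge n^{-2}$. Choose $\theta'$ in the net nearest to a point of $\Theta$ from which $\theta$ arises, and $\theta''$ nearest to $\theta_0$. Then $n^{-4}g_t=\ell Z_t+\text{const}+O(m^2n^{-4})$, as required. If $\ell<n^{-2}$, replace $\theta$ by $\theta_0+n^{-2}(\theta-\theta_0)/\ell$, which lies in $\Theta$ and is normalized. This changes each $Z_t$ by $O(m^2n^{-2})$.

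(c) By the same replacement we may assume $\ell\ge n^{-2}$. Then $\xi Z_t(\theta)$ is Lipschitz in $(\theta,\xi)$ with constant $n^K$. So it suffices to prove the bound $1-2/R$ on a net of $n^K$ pairs $(\theta,\xi)$. For each pair, Lemma 3 with $\tau/50$ in place of $\tau$ gives $|E\exp(\mathrm i\xi Z_t)|\le1-3/R$.

By (\ref{contr}), resampling all errors before time $t-m$ changes $\sigma_t^2$ and $\bar\sigma_t^2(\theta)$ by amounts whose $s$th absolute moments are at most $K\rho^m$. Hence $\exp(\mathrm i\xi Z_t)$ is within $n^K\rho^m$, in $L^1$, of its conditional expectation given $\eps_{t-1},\ldots,\eps_{t-m}$. These conditional expectations are independent along each residue class modulo $m$. By Hoeffding's inequality, the probability that the average in (c) deviates from its mean by more than $1/R$ is smaller than every power of $1/n$. A union bound proves (c).

(d) If $q=0$, then $b_t=0$ for $t>r$ and there is nothing to prove. Otherwise put $a_t=\max_{u\ge t}|b_u|$. Since $\sum_i\beta_i\le\rho$, for $t>r$ we have
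\begin{equation}\label{env}
a_t=\max(|b_t|,\ldots,|b_{t+q-1}|),\qquad a_{t+q}\le\rho a_t.
\end{equation}
Thus $t>r$ is leading exactly when $|b_t|=a_t$, and any $q$ consecutive times after $r$ include a leading one.

Condition on the unordered values $y_1,\ldots,y_n$ of the $\eps_t^2$; their order is then given by a uniform random permutation. Consider the matrix whose $(i,t)$ entry indicates that $t\in(r,n]$ is leading and that (\ref{hit}) holds with $y_i$ in place of $\eps_t^2$. By (S), at most $n^K$ such matrices arise as $b$ and $x$ vary. By (\ref{env}), each row contains at most $K\log n$ ones. A uniform permutation meets $m$ or more ones of a given matrix with probability at most
\[
\binom nm(K\log n)^m\frac{(n-m)!}{n!}=\frac{(K\log n)^m}{m!},
\]
which is smaller than every power of $1/n$. \qed

\noindent{\bf Proof of Theorem 1.} We work on the event where $D(\vt_0)\le H$ and the conclusions of Lemma 4 hold, with $K_1$ large enough. Then $\vt_0\in\mathcal C$, and so $\hat\vt\in\mathcal C$. The rest of the argument is deterministic. We use repeatedly that $|Q^{1/2}-\Lambda^{1/2}|\le H$ implies
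\begin{equation}\label{elem}
\Lambda/2-H^2\le Q\le2\Lambda+2H^2,\qquad|Q-\Lambda|\le2H\Lambda^{1/2}+H^2.
\end{equation}

Let $\vt\in\mathcal C$. Multiplying $(\omega,\alpha,v)$ by a constant changes neither $D(\vt)$ nor $d(\mathbb F_\vt,\mathbb F_n)$, so assume that $\theta$ is normalized. Write
\[
e_t=e_t(\vt)=\eps_t\exp(-\delta_t/2),\qquad\delta_t=\log\{\sigma_t^2(\vt)/\sigma_t^2\}.
\]
The sequence $b_t=\sigma_t^2(\vt)-\bar\sigma_t^2(\theta)$ is a transient, and $a_t=\max_{u\ge t}|b_u|\le n^K\rho^t$. Reading $\ell Z_t$ as $0$ when $\ell=0$, we have $\delta_t=\ell Z_t+\log\{1+b_t/\bar\sigma_t^2(\theta)\}$. Hence
\begin{equation}\label{delta}
n^{-K}|b_t|\le|\delta_t-\ell Z_t|\le K|b_t|,\qquad m<t\le n.
\end{equation}
Let $t_0$ be the first $t\ge4m$ with $a_t\le\ell/n^2$, or $\infty$ if there is none. For a constant $c$ with $|c|\le2R\ell$, to be chosen later, we must bound
\begin{equation}\label{goal}
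\sum_{t=1}^n\big[\ind\{\exp(c/2)e_t\le x\}-\ind\{\eps_t\le x\}\big]
\end{equation}
uniformly in $x$. Residuals and errors have the same signs, so we may take $x\ne0$.

{\it Step 1: the times $t\le t_0$, at which the initial values matter.} Let $4m\le t<t_0$ and $t\le n/2$; such $t$ exist only if $q\ge1$. Put $L_t=n^3a_t$. Since $\ell<n^2a_t$, we have $|\delta_u|+|c|\le L_t$ for $t\le u\le n$. Let $I$ be the set of all $y$ of one given sign with $|\log(y^2/x^2)|\le L_t$. We claim that
\begin{equation}\label{conc}
\mathbb F_n(I)\le Km/t.
\end{equation}

Define $\tilde I$ like $I$, with $2L_t$ in place of $L_t$. If $u>t$ and $\eps_u\in I$, then $e_u\in\tilde I$. Applying $D(\vt_0)\le H$ on the times $(t,n]$ gives
\[
\mathbb F_\vt(\tilde I)\ge\mathbb F_n(I)/4-H^2/n.
\]
Let $S$ be the set of leading times of $b$ in $(m,t-m]$, so that $|S|\ge t/(4q)$. Since $D(\vt)\le H$, at least $|S|\mathbb F_\vt(\tilde I)/2-H^2$ times $u\in S$ have $e_u\in\tilde I$. For each of them $|\log(\eps_u^2/x^2)-\delta_u|\le2L_t$.

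By (\ref{env}), $2L_t+R\ell\le Kn^3\rho^m|b_u|$, and $0<|b_u|\le n^K\rho^m$. Hence (\ref{delta}) shows that each of these times satisfies (\ref{hit}), with $x^2$ in place of $x$. By Lemma 4(d) there are at most $m$ of them. As $H^2\le m$, this proves (\ref{conc}).

A time $u\in(t,2t]$ contributes to (\ref{goal}) only if $\eps_u\in I$, the sign being that of $x$. By (\ref{conc}) and $D(\vt_0)\le H$, there are at most $Km$ such times. Apart from at most $4m+1$ times, the range $1\le u\le\min(t_0,n)$ is covered by $O(\log n)$ of the intervals $(t,2t]$. This range therefore contributes $O(m\log n)$ to (\ref{goal}).

If $t_0>n/2$, the same covering applies to all of $1\le u\le n$, and we take $c=0$. If $t_0\le n/2$ and $\ell=0$, then $\delta_t=0$ for $t>t_0$, and again we take $c=0$. In both cases the proof is complete.

{\it Step 2: the times $t>t_0$.} Suppose that $\ell>0$ and $t_0\le n/2$, and let $S=(t_0,n]$. Let $z_t$ be the sequence $\lambda g_t+\lambda'$ of Lemma 4(b) minus its average over $S$, and let $c$ be $\ell$ times that average. Then $|c|\le2R\ell$ and $|z_t|\le3R$. Let $\nu$ be the empirical distribution of the $z_t$, $t\in S$, and put $h=4Hn^{-1/2}$. By Lemma 4(c), $\nu$ satisfies (\ref{cramer}) with $3R$ in place of $R$.

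Consider the times with $X_t>0$; those with $X_t<0$ are treated in the same way. For these times put
\[
\eta_t=\ell^{-1}\log\eps_t^2,\qquad\eta_t'=\ell^{-1}(\log e_t^2+c).
\]
Events involving $\eta_t$ or $\eta_t'$ are understood to include the condition $X_t>0$. By (\ref{delta}),
\begin{equation}\label{close}
|\eta_t-\eta_t'-z_t|\le2/n\le h,\qquad t\in S.
\end{equation}
Let $\mu$ and $\mu'$ put mass $1/n$ at each $\eta_t$ and at each $\eta_t'$, respectively, for $1\le t\le n$.

Because $z_t$ is affine in $g_t$, each of the following four counts comes from a sequence (\ref{sets}). In each row, the square roots of the two entries differ by at most $H|S|^{-1/2}\le h/2$:
\[
\begin{array}{lll}
|S|^{-1}\#\{t\in S:z_t\in J,\ \eta_t-z_t\in I\},&\quad\mu_J(I),&\quad\text{by }D(\vt_0)\le H;\\[2pt]
|S|^{-1}\#\{t\in S:z_t\in J,\ \eta_t'\in I\},&\quad\nu(J)\mu'(I),&\quad\text{by }D(\vt)\le H;\\[2pt]
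|S|^{-1}\#\{t\in S:\eta_t'+z_t\in I\},&\quad(\mu'*\nu)(I),&\quad\text{by }D(\vt)\le H;\\[2pt]
|S|^{-1}\#\{t\in S:\eta_t\in I\},&\quad\mu(I),&\quad\text{by }D(\vt_0)\le H.
\end{array}
\]
Together with (\ref{close}), this is (\ref{hyp}). So Lemma 2 applies.

For real $y$ and $t\in S$, the indicator $\ind\{\eta_t'\le y\}$ lies between the two indicators $\ind\{\eta_t\le y+z_t+w\}$ with $w=\pm2/n$. For either $w$,
\[
\sum_{t\in S}\big[\ind\{\eta_t\le y+z_t+w\}-\ind\{\eta_t\le y\}\big]=Q_+-Q_-,
\]
where $Q_+$ counts the $t\in S$ with $y<\eta_t\le y+z_t+w$, and $Q_-$ those with $y+z_t+w<\eta_t\le y$. These counts also come from sequences (\ref{sets}). Let $\Lambda_\pm$ be the corresponding sums $\sum_t\mathbb F_n(C_t)$. By Lemma 2, $\Lambda_\pm\lesssim nh$, so (\ref{elem}) gives $|Q_\pm-\Lambda_\pm|\lesssim nh^{3/2}$. Since $\sum_{t\in S}z_t=0$, (\ref{linear}) also gives
\[
|\Lambda_+-\Lambda_-|=\Big|\sum_{t\in S}\{\Psi(y+z_t+w)-\Psi(y)\}\Big|\lesssim nh^{3/2}.
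\]
Combining the two steps, we obtain
\[
d(\mathbb F_\vt,\mathbb F_n)\le R^Ch^{3/2}+O(n^{-1}m\log n)
\]
with an absolute constant $C$. Since $\tau$ is arbitrarily small, the theorem follows. \qed

\noindent{\bf Proof of Theorem 2.} The laws of $(X_1,\ldots,X_n)$ under $\theta_0$ are contiguous to those under $\theta_n$. To see this, note that
\[
|\sigma_t^2(\theta_n,v')-\sigma_t^2(\theta_0,v)|\le Kn^{-1/2}+K\rho^t|v-v'|,
\]
and that both volatilities are bounded below. The Kullback--Leibler divergence between the two conditionally Gaussian laws, given the initial values, is therefore bounded for $v,v'$ in compact sets. This gives contiguity conditionally, and hence unconditionally, because the initial values are tight.

For $\theta\in\{\theta_0,\theta_n\}$ and under either law, the statistic $\mathbb F_{(\theta,0)}$ is, with probability tending to one, uniformly within $(m+1)/n$ of the empirical distribution function of the $X_t/\bar\sigma_t(\theta)$. Indeed, for $t>m$ the logarithms of the squared residuals differ by less than $n^{-5}$. Also, the $\log\{X_t^2/\bar\sigma_t^2(\theta)\}$ have bounded conditional densities, so they are $n^{-3}$-separated with probability tending to one.

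Suppose that the theorem fails along a subsequence. By contiguity and the triangle inequality, $d(\mathbb F_{(\theta_0,0)},\mathbb F_{(\theta_n,0)})=O_p(n^{-3/4}/\log n)$ under $\theta_0$. Under this law let $G_0$ and $G_1$ be the empirical distribution functions of
\[
\log\eps_t^2\qquad\text{and}\qquad\log\eps_t^2-\log(1+n^{-1/2}\zeta_t),\qquad\zeta_t=1/\{B_0(1)\sigma_t^2\}.
\]
Then $\sup_x|G_0(x)-G_1(x+c)|=O_p(n^{-3/4}/\log n)$ for some random $c$. Both samples have range $O_p(\log n)$, so
\[
\int\{G_0(x)-G_1(x+c)\}^2dx=o_p(n^{-3/2}).
\]
Put $\Phi_l(u)=n^{1/2}\int\exp(\mathrm iun^{1/2}x)\,dG_l(x)$ for $l=0,1$. A shift does not change $|\Phi_l|$. Plancherel's theorem, restricted to the frequencies in $[n^{1/2},2n^{1/2}]$, therefore yields
\begin{equation}\label{planch}
\int_1^2(|\Phi_0(u)|-|\Phi_1(u)|)^2du=o_p(1).
\end{equation}

The characteristic function of $\log\eps_t^2$ decays exponentially. By the martingale central limit theorem and the ergodic theorem, $(\Phi_0(u),\Phi_1(u))$ converges in law to a circular complex normal pair with unit variances and covariance $E\exp(\mathrm iu\zeta_t)$. As $\zeta_t$ is not constant, this covariance has modulus less than one for all but countably many $u$. For such $u$, the two limiting moduli differ almost surely. Hence $\int_1^2E\min\{1,(|\Phi_0|-|\Phi_1|)^2\}du$ has a positive limit, contradicting (\ref{planch}). \qed

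\noindent{\bf Proof of Corollary 1.} Part (i) follows from Theorem 1 and the DKW inequality.

For (ii), Theorem 1 provides factors $\hat c_j$ such that, with probability tending to one, the distribution function of each rescaled residual sample is uniformly within $\varrho=N^{-3/4+\tau}$ of that of the errors. This remains true after both are multiplied by $c_j$. Ties among the pooled errors have multiplicity at most $k$, so ties among the pooled residuals have multiplicity at most $2N\varrho+k$.

Compare the two pooled samples at the $i$th smallest residual. The number of members of sample $j$ among the $i$ smallest values is seen to differ by $O(N\varrho)$ between residuals and errors, uniformly in $i$ and $c$. Summation by parts gives the bound $O(V_N\varrho)$. \qed

\noindent{\bf Proof of Theorem 3.} (i) By Lemma 1, $\vt_{0j}\in\mathcal C_j$ for all $j$, except on an event whose probability is at most the sum in the statement. Outside that event, $\mathcal L_N\le\max_{i,j}d(\mathbb F_{i,n_i},\mathbb F_{j,n_j})$. Under $H_0$ the errors can be rescaled to a common law $F$. Their empirical distribution functions can then be represented as $\mathbb U_j\circ F$, which proves (i).

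(ii) This is immediate from Theorem 1 and the triangle inequality.

(iii) Compute $W$ from the errors instead of the residuals. Since $d$ ignores scale, the stretches are then exchangeable under $H_0$. The allocation by series thus has a rank that is exactly uniform on $\{1,\ldots,M\}$. By Theorem 1, passing to the residuals changes each $W(\pi)$ by at most $2n_0^{-3/4+\tau}$ with high probability. Because of the $U_\pi$, the probability that two of the values $W(\pi)$ lie within $4n_0^{-3/4+\tau}$ of each other is $O(n_0^{-1/8+\tau})$, whatever $F$ is. For $\tau<1/8$, the rank is therefore unchanged with high probability.

(iv) For Test A, (ii) and the DKW inequality give $\mathcal L_N=\Delta+O_p(N^{-1/2})$, while the critical value is $O(N^{-1/2})$.

For Test B, join two series when $d(F_i,F_j)<\Delta/k$. By the triangle inequality this graph is disconnected. So the series split into two groups, of sizes $l$ and $k-l$ with $1\le l<k$, at mutual distance at least $\Delta/k$. The allocation by series has $W=O_p(N^{-1/2})$. Any allocation with a class that meets both groups has $W\ge\Delta/k-O_p(N^{-1/2})$. The proportion of the remaining allocations is
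\[
\binom kl\Big/\binom{kL}{lL}\le\binom kl^{1-L}\le k^{1-L}\le a.
\]
Their number is thus at most $\lfloor aM\rfloor$, and Test B rejects with high probability. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Andreou, E. and Werker, B. J. M. (2015). Residual-based rank specification tests for AR--GARCH type models. {\it J. Econometrics} {\bf185}.
\item Bahadur, R. R. (1966). A note on quantiles in large samples. {\it Ann. Math. Statist.} {\bf37}.
\item Berkes, I. and Horv\'ath, L. (2003). Limit results for the empirical process of squared residuals in GARCH models. {\it Stochastic Process. Appl.} {\bf105}.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\it Bernoulli} {\bf9}.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. {\it J. Econometrics} {\bf31}.
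\item Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. {\it Econometrica} {\bf70}.
\item B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. {\it Ann. Statist.} {\bf42}.
\item Chandra, S. A. (2008). Testing the equality of error distributions from $k$ independent GARCH models. arXiv:0812.0838.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Ann. Math. Statist.} {\bf29}.
\item Choquet, G. and Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. {\it C. R. Acad. Sci. Paris} {\bf250}.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} {\bf50}.
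\item Francq, C. and Zako\"ian, J.-M. (2022). Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models. {\it Bernoulli} {\bf28}.
\item Francq, C. and Zako\"ian, J.-M. (2023). Testing hypotheses on the innovations distribution in semi-parametric conditional volatility models. {\it J. Financial Econometrics} {\bf21}.
\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.} {\bf3}.
\item Koul, H. L. and Ling, S. (2006). Fitting an error distribution in some heteroscedastic time series models. {\it Ann. Statist.} {\bf34}.
\item Manski, C. F. (1983). Closest empirical distribution estimation. {\it Econometrica} {\bf51}.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.} {\bf18}.
\item Moses, L. E. (1963). Rank tests of dispersion. {\it Ann. Math. Statist.} {\bf34}.
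\item Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. {\it C. R. Acad. Sci. Paris S\'er. I} {\bf316}.
\item Puri, M. L. (1964). Asymptotic efficiency of a class of $c$-sample tests. {\it Ann. Math. Statist.} {\bf35}.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. {\it Trans. Amer. Math. Soc.} {\bf133}.
\end{list}

\end{document}
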